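\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\newcommand{\Sym}{\mathbb{S}}

\title{A Short Proof of the Limit Theorem for\\ Graphical Models Estimated with the $L_{1,2}$ Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Structured Graphical Lasso (SGLASSO) of Chiong and Moon estimates a graphical model by penalizing the Gaussian likelihood with the squared $L_{1,2}$ norm of the precision matrix. Their main theorem says that, in fixed dimension, SGLASSO agrees to first order with a Graphical Lasso weighted by the true degrees of the nodes, and it identifies the common limit law. We give a short proof from the first-order conditions and one monotonicity inequality. No criterion function is expanded, and no theorem on the convergence of minimizers is used. The equivalence needs only a consistent sample covariance matrix. We also make two necessary corrections to the limit formula: its quadratic term carries a factor $1/2$, and the minimum is taken over symmetric matrices.
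\end{abstract}

\section{Introduction}

In a Gaussian graphical model, two of the variables $X_1,\dots,X_p$ are linked when they remain dependent after conditioning on the rest. The links are the non-zero off-diagonal entries of the precision matrix $\Omega_0$, so estimating the graph calls for a sparse estimate of $\Omega_0$. The Graphical Lasso (GLASSO) obtains one by penalizing the absolute values of the entries (Yuan and Lin, 2007; Banerjee et al., 2008).

Chiong and Moon (2018) penalize instead the sum of the squared weighted degrees of the nodes, and call the resulting estimator SGLASSO. Their Theorem 1 makes two claims for fixed $p$ and sample size $T\to\infty$. First, SGLASSO is within $o_p(T^{-1/2})$ of an infeasible GLASSO that gives entry $(i,j)$ the weight $d_i+d_j$, where $d_i$ is the true weighted degree of node $i$. Second, if the sample covariance matrix is asymptotically normal, then both rescaled estimation errors converge in law to the minimizer of a random convex function.

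This paper gives a simpler proof of both claims. The first-order condition of SGLASSO is that of the infeasible GLASSO, with the true degrees replaced by the degrees of the estimate itself. Taking a trace in this equation gives consistency. Subtracting the two equations gives the equivalence. Rescaling the GLASSO equation shows that, with probability tending to one, the estimation error solves the limit problem \emph{exactly}, for a slightly perturbed noise matrix. The continuous mapping theorem then gives the limit law.

The limit formula in the arXiv version of their paper, to which all our references are made, omits a factor $1/2$ and a symmetry restriction. We prove the theorem with both restored and with no added hypothesis, and we show that neither can be left out.

Section 2 defines the estimators and runs the argument for a single node. Section 3 states the results, and Section 4 concludes. The proofs are in the Appendix.

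\subsection{Related literature}

The usual route to such theorems is that of Knight and Fu (2000), which Yuan and Lin (2007) applied to GLASSO and which Chiong and Moon follow. One expands the log-determinant and the penalty around $\Omega_0$, and then invokes a theorem on minimizers of convex random functions. The shortest version of this route that we know rests on two lemmas of Hjort and Pollard (1993). One turns pointwise convergence of convex functions into locally uniform convergence, and the other bounds the distance between minimizers. An expansion on the $T^{-1/2}$ scale also needs the rescaled minimizers to be bounded in probability, which the hypotheses of the first claim do not guarantee. Our proof needs neither expansion and neither lemma, and it obtains the first claim without that boundedness.

More recently, Hejn\'y et al.\ (2025) treat general losses with penalties that are the sum of a polyhedral and a smooth function. They use empirical process theory to establish consistency, a rate, and weak convergence of the local criterion, and then apply an argmin theorem. Hejn\'y et al.\ (2026) specialize this to precision matrices; their limit problem has the factor $1/2$ and is posed over symmetric matrices. These results cover many losses besides ours, but do not give the equivalence studied here.

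Our ingredients are known, and the contribution is their assembly into a short proof. Deriving limit laws from perturbed first-order conditions is the approach of King and Rockafellar (1993), in the tradition of Robinson (1980). A matrix identity does the work of their implicit function theorems here. Quaini and Trojani (2022) describe limits of penalized estimators by proximal maps, and Jankov\'a and van de Geer (2015) base inference on the GLASSO first-order condition. The entrywise and trace bounds in our consistency step adapt those of Banerjee et al.\ (2008). The squared $L_{1,2}$ norm is the exclusive lasso penalty of Zhou et al.\ (2010), whose optimality conditions in regression are studied by Campbell and Allen (2017). Lemma \ref{lem} is an instance of the classical stability estimate for strongly monotone variational inequalities (Lions and Stampacchia, 1967). Chen et al.\ (2024) combine strong monotonicity with smoothing to show that GLASSO is Lipschitz in the sample covariance matrix for a fixed penalty.

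\section{Setup}

Let $\Sym$ be the space of symmetric $p\times p$ matrices, with $p$ fixed. We write $\|\cdot\|$ for the Frobenius norm, $\circ$ for the entrywise product, and $\Rightarrow$ for convergence in law.

The data are $T$ i.i.d.\ draws of a mean-zero vector with covariance matrix $\Sigma_0=\Omega_0^{-1}\succ0$. By the law of large numbers, their sample covariance matrix satisfies
\begin{equation}\label{lln}
\hat\Sigma\succeq0,\qquad \hat\Sigma\to_p\Sigma_0 .
\end{equation}
We use the sampling scheme only through (\ref{lln}).

The weighted degree of node $j$ in $\Omega\in\Sym$ is $d_j(\Omega)=\sum_i|\Omega_{ij}|$, and $\|\Omega\|_{1,2}^2=\sum_jd_j(\Omega)^2$. Put $d_j=d_j(\Omega_0)>0$. For a tuning parameter $\lambda_T>0$, SGLASSO and the infeasible GLASSO are
\begin{align}
\hat\Omega_\lambda&=\argmax_{\Omega\succ0}\Big\{\log\det\Omega-\tr(\Omega\hat\Sigma)-\lambda_T\|\Omega\|_{1,2}^2\Big\},\label{sg}\\
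\hat\Omega_{D_p}&=\argmax_{\Omega\succ0}\Big\{\log\det\Omega-\tr(\Omega\hat\Sigma)-2\lambda_T\sum_{i,j}d_j|\Omega_{ij}|\Big\}.\label{gl}
\end{align}
The last sum is $\|D_p\circ\Omega\|_{1,1}$ in the notation of Chiong and Moon. Both estimators are well defined.\footnote{Each criterion is continuous and strictly concave. Each penalty is at least $c\tr\Omega-c'$ for some $c,c'>0$, so the criterion is at most $c'+\sum_k(\log\mu_k-c\mu_k)$, where the $\mu_k$ are the eigenvalues of $\Omega$. Its upper level sets are therefore compact, and there is a unique maximizer. The maximizer is measurable, because it lies in a given compact set exactly when the supremum over that set equals the overall supremum.}

\subsection{Motivating example}\label{example}

The three steps of the proof can be seen with one node. Take $p=1$ and $\Omega_0=1$, and suppose that $\sqrt T\lambda_T\to\lambda_0$. The estimators $a=\hat\Omega_\lambda$ and $b=\hat\Omega_{D_p}$ solve
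\[
1/a=\hat\Sigma+2\lambda_Ta,\qquad 1/b=\hat\Sigma+2\lambda_T .
\]
Multiplying the first equation by $a$ gives $2\lambda_Ta^2\le1$. Hence $\lambda_Ta\to0$, and $a,b\to_p1$. Subtracting the equations gives
\[
a-b=2\lambda_T\,ab\,(1-a)=o_p(T^{-1/2}).
\]
If also $\sqrt T(\hat\Sigma-1)\Rightarrow W$, then rescaling the second equation gives
\[
\sqrt T(b-1)=-b\,\big\{\sqrt T(\hat\Sigma-1)+2\sqrt T\lambda_T\big\}\Rightarrow-(W+2\lambda_0).
\]
This limit is the minimizer of $\tfrac12u^2+uW+2\lambda_0u$.

\section{Theoretical properties}

The limit law, but not the equivalence, requires the following condition.

\begin{assumption}\label{as}
$W_T:=\sqrt T(\hat\Sigma-\Sigma_0)\Rightarrow W$ for some random matrix $W\in\Sym$.
\end{assumption}

Chiong and Moon assume in addition that $W$ is centered Gaussian, which we do not need. As in their paper, let $g_{ij}(u)=u\sign(\Omega_{0,ij})$ if $\Omega_{0,ij}\ne0$, and $g_{ij}(u)=|u|$ otherwise. For $\lambda_0\ge0$ and $U,w\in\Sym$, define
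\begin{equation}\label{V}
V_w(U)=\tfrac12\tr(U\Sigma_0U\Sigma_0)+\tr(Uw)+G(U),\qquad G(U)=2\lambda_0\sum_{i,j}d_j\,g_{ij}(U_{ij}).
\end{equation}
The first term equals $\frac12\|\Sigma_0^{1/2}U\Sigma_0^{1/2}\|^2$, and the others are convex and grow at most linearly. So $V_w$ has a unique minimizer in $\Sym$, which we call $\phi(w)$.

\begin{theorem}[Chiong and Moon, with the limit formula corrected]\label{thm}
Let (\ref{lln}) hold, and let $\sqrt T\lambda_T\to\lambda_0\in[0,\infty)$.
\begin{enumerate}
\item[(a)] $\sqrt T(\hat\Omega_\lambda-\Omega_0)=\sqrt T(\hat\Omega_{D_p}-\Omega_0)+o_p(1)$.
\item[(b)] Under Assumption \ref{as}, both $\sqrt T(\hat\Omega_\lambda-\Omega_0)$ and $\sqrt T(\hat\Omega_{D_p}-\Omega_0)$ converge in law to
\[
\phi(W)=\argmin_{U\in\Sym}V_W(U).
\]
\end{enumerate}
\end{theorem}

Part (a) covers data with infinite fourth moments, for which neither estimator need be $\sqrt T$-consistent. Under Assumption \ref{as}, the proof gives the sharper conclusion $\hat\Omega_\lambda-\hat\Omega_{D_p}=O_p(1/T)$.

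In the original statement, the limit is the minimizer over all of $\mathbb R^{p\times p}$ of
\[
V^{\mathrm{CM}}(U)=\tr(U\Sigma_0U\Sigma_0)+\tr(UW)+G(U).
\]
The factor $1/2$ is lost there in the second-order expansion of $\log\det$. The next proposition relates the two formulas exactly, and shows that both corrections are needed.

\begin{proposition}\label{prop}
If $p\ge2$, then $V^{\mathrm{CM}}$ and $V_W$ are unbounded below on $\mathbb R^{p\times p}$. For every $p$, the minimizer of $V^{\mathrm{CM}}$ over $\Sym$ is $\phi(W)/2$, whose law differs from that of $\phi(W)$ unless $\phi(W)=0$ almost surely.
\end{proposition}

\section{Concluding remarks}

In every sample, SGLASSO is a GLASSO weighted by its own degrees. The error in those degrees enters the first-order condition multiplied by $\lambda_T$, so their consistency is enough for first-order equivalence. The limit law comes from the same equation, because a difference of two matrix inverses factors exactly and leaves no Taylor remainder to control.

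\appendix
\section*{Appendix}
\section{Proofs}

For a convex function $h:\Sym\to\mathbb R$, we write $N\in\partial h(X)$ if $N\in\Sym$ and $h(Y)\ge h(X)+\tr\{N(Y-X)\}$ for all $Y\in\Sym$. Recall that, for convex differentiable $f$, a point $X$ minimizes $f+h$ if and only if $-\nabla f(X)\in\partial h(X)$.\footnote{For sufficiency, add the subgradient inequalities of $f$ and $h$. For necessity, minimality and the convexity of $h$ give $0\le t^{-1}\{f(X+t(Y-X))-f(X)\}+h(Y)-h(X)$ for $0<t\le1$; let $t\downarrow0$.}

\begin{lemma}\label{lem}
If $N\in\partial h(X)$, $N'\in\partial h(X')$ and $P,Q\succ0$, then
\[
\|X-X'\|\le\|P\|\,\|Q\|\,\big\|P^{-1}(X-X')Q^{-1}+N-N'\big\|.
\]
\end{lemma}

\begin{proof}
Put $\Delta=X-X'$. Adding the two subgradient inequalities gives $\tr\{\Delta(N-N')\}\ge0$. The eigenvalues of $P$ and $Q$ are at most $\|P\|$ and $\|Q\|$, so
\[
\frac{\|\Delta\|^2}{\|P\|\,\|Q\|}\le\|P^{-1/2}\Delta Q^{-1/2}\|^2=\tr(\Delta P^{-1}\Delta Q^{-1})\le\tr\big\{\Delta(P^{-1}\Delta Q^{-1}+N-N')\big\}.
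\]
Now apply the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Proof of Theorem \ref{thm}}

Write $A=\hat\Omega_\lambda$, $B=\hat\Omega_{D_p}$ and $\lambda=\lambda_T$. Let $M(\Omega)$ be the matrix with entries $d_i(\Omega)+d_j(\Omega)$, and let $M_0=M(\Omega_0)$. The first-order conditions of (\ref{sg}) and (\ref{gl}) are
\begin{equation}\label{foc}
A^{-1}=\hat\Sigma+\lambda M(A)\circ Z_A,\qquad B^{-1}=\hat\Sigma+\lambda M_0\circ Z_B .
\end{equation}
Here $Z_A\in\Sym$, and its $(i,j)$ entry is a subgradient of $|\cdot|$ at $A_{ij}$: it lies in $[-1,1]$ and equals $\sign(A_{ij})$ when $A_{ij}\ne0$. The same holds for $Z_B$ and $B$.

To check (\ref{foc}), vary only $x=\Omega_{ij}=\Omega_{ji}$. For $i\ne j$, the likelihood has derivative $2(\Omega^{-1}-\hat\Sigma)_{ij}$ in $x$. The penalties are polynomials in $|x|$, with derivatives $2\lambda M(\Omega)_{ij}$ and $2\lambda M_{0,ij}$ in $|x|$. For $i=j$ all three are halved. Thus (\ref{foc}) says that the criterion has a non-positive one-sided derivative in both directions.

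\medskip\noindent\emph{Step 1: take a trace.}
Multiplying the first equation in (\ref{foc}) by $A$ and taking traces gives
\[
2\lambda\sum_jd_j(A)^2=p-\tr(A\hat\Sigma)\le p .
\]
So every entry of $\lambda M(A)$ lies between $0$ and $\sqrt{2p\lambda}$, which tends to zero. By (\ref{foc}) and (\ref{lln}), both $A^{-1}$ and $B^{-1}$ converge in probability to $\Sigma_0$. Hence $A,B\to_p\Omega_0$.

\medskip\noindent\emph{Step 2: subtract.}
Since $B^{-1}-A^{-1}=B^{-1}(A-B)A^{-1}$, the equations (\ref{foc}) give
\[
B^{-1}(A-B)A^{-1}+\lambda M_0\circ Z_A-\lambda M_0\circ Z_B=\lambda\{M_0-M(A)\}\circ Z_A .
\]
The matrices $\lambda M_0\circ Z_A$ and $\lambda M_0\circ Z_B$ are subgradients of $h(\Omega)=\lambda\sum_{i,j}M_{0,ij}|\Omega_{ij}|$ at $A$ and $B$. By Lemma \ref{lem},
\begin{equation}\label{gap}
\|A-B\|\le\lambda\,\|A\|\,\|B\|\,\|M(A)-M_0\| .
\end{equation}
The map $M$ is Lipschitz and $\lambda=O(T^{-1/2})$, so the right side is $o_p(T^{-1/2})$ by Step 1. This proves (a).

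\medskip\noindent\emph{Step 3: rescale.}
The first-order condition of (\ref{V}) is
\begin{equation}\label{limfoc}
U=\phi(w)\quad\Longleftrightarrow\quad-\Sigma_0U\Sigma_0-w\in\partial G(U).
\end{equation}
Lemma \ref{lem}, with $h=G$ and $P=Q=\Omega_0$, then gives $\|\phi(w)-\phi(w')\|\le\|\Omega_0\|^2\|w-w'\|$. In particular, $\phi$ is continuous.

Put $U_T=\sqrt T(B-\Omega_0)$. By Step 1, with probability tending to one, $B_{ij}$ has the sign of $\Omega_{0,ij}$ whenever $\Omega_{0,ij}\ne0$. On this event, $Z_{B,ij}$ is a subgradient of $g_{ij}$ at $U_{T,ij}$ for all $i,j$. Indeed, if $\Omega_{0,ij}\ne0$, then $g_{ij}$ is linear with slope $Z_{B,ij}$; and if $\Omega_{0,ij}=0$, then $g_{ij}=|\cdot|$ and $U_{T,ij}=\sqrt TB_{ij}$. By symmetry, $G(U)=\lambda_0\sum_{i,j}M_{0,ij}\,g_{ij}(U_{ij})$ on $\Sym$, so $\lambda_0M_0\circ Z_B\in\partial G(U_T)$. On this event, therefore, (\ref{limfoc}) gives
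\begin{equation}\label{exact}
U_T=\phi(\tilde W_T),\qquad\text{where}\quad\tilde W_T:=-\Sigma_0U_T\Sigma_0-\lambda_0M_0\circ Z_B .
\end{equation}

It remains to find the limit of $\tilde W_T$. By (\ref{foc}),
\[
-\Sigma_0U_T\Sigma_0=\Sigma_0B\,\sqrt T(B^{-1}-\Sigma_0)=\Sigma_0B\,\big(W_T+\sqrt T\lambda\,M_0\circ Z_B\big).
\]
Here $\Sigma_0B\to_pI$, $W_T=O_p(1)$, $\sqrt T\lambda\to\lambda_0$, and $Z_B$ is bounded. Hence $\tilde W_T=W_T+o_p(1)\Rightarrow W$. By (\ref{exact}) and the continuous mapping theorem, $U_T\Rightarrow\phi(W)$. By (a), $\sqrt T(A-\Omega_0)$ has the same limit. This proves (b). \hfill$\blacksquare$

\medskip
The sharper rate mentioned in Section 3 follows at once: (b) gives $M(A)-M_0=O_p(T^{-1/2})$, so the right side of (\ref{gap}) is $O_p(1/T)$.

\subsection{Proof of Proposition \ref{prop}}

Let $K\ne0$ be antisymmetric. Then $\tr(K\Sigma_0K\Sigma_0)=-\|\Sigma_0^{1/2}K\Sigma_0^{1/2}\|^2<0$. The other terms of both criteria are linear in $t>0$ along $U=tK$, so both criteria tend to $-\infty$ as $t\to\infty$.

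Since $G(2U)=2G(U)$, we have $V^{\mathrm{CM}}(U)=\frac12V_W(2U)$. Its minimizer over $\Sym$ is therefore $\phi(W)/2$. If this has the same law as $\phi(W)$, then so does $\phi(W)/2^k$ for every $k$, which forces $\phi(W)=0$ almost surely. \hfill$\blacksquare$

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Banerjee, O., L. El Ghaoui and A. d'Aspremont (2008). Model selection through sparse maximum likelihood estimation for multivariate Gaussian or binary data. \emph{Journal of Machine Learning Research} 9, 485--516.
\item Campbell, F. and G. I. Allen (2017). Within group variable selection through the exclusive lasso. \emph{Electronic Journal of Statistics} 11, 4220--4257.
\item Chen, R., H. Xu and H. Z\"ahle (2024). Distributional stability of sparse inverse covariance matrix estimators. arXiv:2407.05110.
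\item Chiong, K. X. and H. R. Moon (2018). Estimation of graphical models using the $L_{1,2}$ norm. \emph{Econometrics Journal} 21. arXiv:1709.10038.
\item Hejn\'y, I., G. Bonaccolto, P. Kremer, S. Paterlini, M. Bogdan and J. Wallin (2026). Asymptotic theory for graphical SLOPE: precision estimation and pattern convergence. arXiv:2604.12771.
\item Hejn\'y, I., J. Wallin and M. Bogdan (2025). Asymptotic distribution of low-dimensional patterns induced by non-differentiable regularizers under general loss functions. arXiv:2506.12621.
\item Hjort, N. L. and D. Pollard (1993). Asymptotics for minimisers of convex processes. Research report, available as arXiv:1107.3806.
\item Jankov\'a, J. and S. van de Geer (2015). Confidence intervals for high-dimensional inverse covariance estimation. \emph{Electronic Journal of Statistics} 9, 1205--1229.
\item King, A. J. and R. T. Rockafellar (1993). Asymptotic theory for solutions in statistical estimation and stochastic programming. \emph{Mathematics of Operations Research} 18, 148--162.
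\item Knight, K. and W. Fu (2000). Asymptotics for lasso-type estimators. \emph{Annals of Statistics} 28, 1356--1378.
\item Lions, J.-L. and G. Stampacchia (1967). Variational inequalities. \emph{Communications on Pure and Applied Mathematics} 20, 493--519.
\item Quaini, A. and F. Trojani (2022). Proximal estimation and inference. Preprint.
\item Robinson, S. M. (1980). Strongly regular generalized equations. \emph{Mathematics of Operations Research} 5, 43--62.
\item Yuan, M. and Y. Lin (2007). Model selection and estimation in the Gaussian graphical model. \emph{Biometrika} 94, 19--35.
\item Zhou, Y., R. Jin and S. C. H. Hoi (2010). Exclusive lasso for multi-task feature selection. In \emph{Proceedings of the 13th International Conference on Artificial Intelligence and Statistics}, 988--995.
\end{list}}

\end{document}
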